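# Exact super-resolution from three orthogonal scans: a classification of the recoverable basis-free tensor models

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we ask which tensor models allow a 3D image to be recovered from three noiseless orthogonal scans with $m_1$, $m_2$ and $m_3$ slices. A model is a complex algebraic set of tensors. It is recoverable if one decoder returns each of its images for almost all degradation matrices. Prévost and Odille showed that recovery fails for Tucker tensors with a core of size $(m_1+1)\times(m_2+1)\times(m_3+1)$. We prove a converse for all models invariant under changes of basis in the three modes. Such a model fails exactly when it contains all these Tucker tensors, or all those whose core lies on an irreducible invariant hypersurface other than a determinantal one. Without invariance, every model of dimension at most $\prod_i(m_i+1)-2$ is recoverable, and this bound is sharp. We deduce exact rank thresholds for several standard models.

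## I. INTRODUCTION

A thick-slice MRI scan is sharp in two directions and coarse in the third. Multi-frame super-resolution combines three such scans, one per axis, into an isotropic volume. Since the scans leave part of the volume unobserved, a model of the image is needed.

Prévost and Odille [1] used the Tucker model, building on work in hyperspectral imaging [2]. Under additional rank inequalities, they proved that a generic image is recovered if one multilinear rank is at most the corresponding number of slices. They also proved that recovery fails if all three ranks are larger. For related sampling schemes, guarantees exist for the Tucker [3], canonical polyadic (CP) [4] and block-term [5] models. Each analysis is tied to one decomposition, and the last two rely on its uniqueness.

For an arbitrary algebraic model $X$, it is known that $\dim X+1$ generic linear measurements identify a given point [6], even if each has rank one [7]. These measurements must be drawn independently. Those in three scans all come from the same three matrices, so these results do not apply.

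The closest general result comes from outside imaging. It is the embedding theorem of Draisma [8], applied to tensors by Bik, Draisma and Eggermont [9]. Translated to our setting, it recovers a generic image of a known irreducible invariant model, provided that the triply degraded images of the model satisfy a nontrivial equation. This condition is sufficient but not necessary.

In this paper, we ask whether the Tucker counterexample of [1] is the only obstacle to recovery. Our contributions are the following.

- We list all obstructions for invariant, or *basis-free*, models (Theorem III.5). The list shows that the condition from [8], [9] is within one slice per scan of the true threshold.
- We give a sharp dimension bound for models with no invariance. Below it, one decoder serves all models defined with algebraic coefficients, so the model need not be known (Theorem III.4).
- The guarantees cover every image of the model, for almost all degradation matrices. For instance, with $m\ge3$ slices per scan, the tensors of CP border rank at most $R$ are recoverable if and only if $R(3m+1)\le(m+1)^3-2$.

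The end of Section I fixes the notation. Section II states the problem and gives an algorithm. Section III contains the recovery theorems, and Section IV applies them to specific models.

### A. Basic notation

We work over $\mathbb C$. We write $\bullet_i$ for the mode-$i$ product, $\mathcal Z^{(i)}$ for the $i$th unfolding, and $\mathcal Z(x_1,x_2,x_3)$ for the trilinear form of a tensor $\mathcal Z$. For a triple of matrices $A=(A_1,A_2,A_3)$, we set
$$A\cdot\mathcal Z=\mathcal Z\bullet_1A_1\bullet_2A_2\bullet_3A_3 .$$
Products and rank conditions on triples are understood componentwise.

Topological terms refer to the Zariski topology, and *generic* means on a dense open set. We use two standard facts. Images of constructible sets under polynomial maps are constructible, and hence contain a dense open subset of their closure. A dominant map of irreducible varieties is a submersion on a dense open set.

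### B. Tensor models

A *model* is a nonempty closed set $X\subseteq\mathbb C^{n_1\times n_2\times n_3}$. It is *basis-free* if $g\cdot X=X$ for every triple $g$ of invertible matrices. By closedness, it is then stable under all triples of square matrices. Its irreducible components are basis-free, because the group is connected.

The closures of the Tucker, CP, block-term and tensor-ring models with given ranks are basis-free.

## II. SUPER-RESOLUTION UNDER AN ARBITRARY MODEL

### A. The image reconstruction problem

Let $D_i\in\mathbb C^{m_i\times n_i}$ with $1\le m_i<n_i$. The scans of an image $\mathcal Z$ are
$$\pi_D(\mathcal Z)=(\mathcal Z\bullet_1D_1,\ \mathcal Z\bullet_2D_2,\ \mathcal Z\bullet_3D_3).$$
The kernel of $\pi_D$ is $\ker D_1\otimes\ker D_2\otimes\ker D_3$. For invertible $g$,
$$\pi_D(g\cdot\mathcal Z)=\pi_D(g\cdot\mathcal Z')\iff\pi_{Dg}(\mathcal Z)=\pi_{Dg}(\mathcal Z').\tag{1}$$

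The kernel always contains rank-one tensors. Thus no single $D$ separates all images of a nonzero basis-free model, and the exceptional matrices must be allowed to depend on the image.

**Definition II.1.** A *decoder* is a Borel map $\Delta$ from matrices and scans to images. It *recovers* $X$ if, for every $\mathcal Z\in X$, we have $\Delta(D,\pi_D(\mathcal Z))=\mathcal Z$ for Lebesgue-almost all $D$. The model is *recoverable* if such a decoder exists.

### B. Windows and obstructions

Set
$$a_i=m_i+1,\qquad N=a_1a_2a_3,\qquad \mathbb A=\mathbb C^{a_1\times a_2\times a_3}.$$
Let $\mathcal E\in\mathbb A$ have last entry $1$ and all other entries $0$. If $A_i$ is obtained by appending a row $x_i^{\mathsf T}$ to $D_i$, the scans determine every entry of $A\cdot\mathcal Z$ except the last. Precisely,
$$\pi_D(\mathcal H)=0\ \Longrightarrow\ A\cdot\mathcal H=\mathcal H(x_1,x_2,x_3)\,\mathcal E.\tag{2}$$

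We measure a model by
$$\kappa(X)=\max\{\dim\overline{A\cdot X}:\ A_i\in\mathbb C^{a_i\times n_i}\}\le\dim X .$$
This number is monotone in $X$ and is attained on an irreducible component. If $X$ is irreducible, a generic $A$ attains the maximum, by semicontinuity of the rank of the differential.

For basis-free $X$, the set $A\cdot X$ is the same for all $A$ of full row rank. We call it the *window* $W(X)$. It consists of the $\mathcal T\in\mathbb A$ whose zero padding lies in $X$. Hence it is closed and basis-free, contains $A\cdot X$ for every $A$, and has dimension $\kappa(X)$. Moreover, $U\cdot W(X)\subseteq X$ for all $U_i\in\mathbb C^{n_i\times a_i}$.

If one $a_i$ is the product of the other two, we call $\{\det\mathcal T^{(i)}=0\}$ the *determinantal hypersurface*. There is at most one such hypersurface, and none when $m_1=m_2=m_3$.

**Definition II.2.** An *obstruction* is either $\mathbb A$, or an irreducible basis-free hypersurface of $\mathbb A$ that is not determinantal. A basis-free model $X$ is *obstructed* if $W(X)$ contains an obstruction $W$. Equivalently, $X$ contains every Tucker tensor $U\cdot\mathcal T$ with core $\mathcal T\in W$.

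### C. An algorithm

Let $X$ be basis-free and $D$ have full row rank. As above, the coarse model $C=D\cdot X$ is closed and contains $B\cdot X$ for every $B$ of the same size as $D$. Let $\psi:\mathbb C^s\to C$ be polynomial, for example the map from factors to tensors. Derivatives of $\psi$ below are taken at $\theta$.

**Algorithm 1.** *Input:* $D$, $\pi_D(\mathcal Z)$ and $\psi$. *Output:* $\widehat{\mathcal Z}$.

1. Find $\theta$ with $\psi(\theta)=D\cdot\mathcal Z$. Choose a linear form $w$ vanishing on the range of $\psi'$, and vectors $u_i$ with $w(u_1\otimes u_2\otimes u_3)=1$.
2. For each voxel $(v_1,v_2,v_3)$ and each nonempty $S\subsetneq\{1,2,3\}$, form $\mathcal K_S=B\cdot\mathcal Z$. Here $B_i=u_ie_{v_i}^{\mathsf T}$ for $i\in S$, and $B_i=D_i$ otherwise. Solve the six linear systems
$$\psi'\theta_i=\mathcal K_i,\qquad \psi'\theta_{ij}=\mathcal K_{ij}-\psi''(\theta_i,\theta_j)\quad(i<j).$$
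3. Set $\widehat{\mathcal Z}_{v_1v_2v_3}=w(\Psi)$, where
$$\Psi=\psi'''(\theta_1,\theta_2,\theta_3)+\psi''(\theta_1,\theta_{23})+\psi''(\theta_2,\theta_{13})+\psi''(\theta_3,\theta_{12}).$$

Each $\mathcal K_S$ is computed from a scan with index outside $S$. The only nonlinear problem to solve is the fit of the coarse image, and this fit need not be unique.

## III. EXACT RECOVERY ANALYSIS

### A. Deterministic recovery

Our first statement puts the Taylor expansion argument of [8], [9] in parametric form.

**Theorem III.1.** *In the setting of Section II-C, let $\mathcal Z\in X$ and $\psi(\theta)=D\cdot\mathcal Z$. Assume that the range of $\psi'$ is the Zariski tangent space $L$ of $C$ at $D\cdot\mathcal Z$, and that $L\neq\mathbb C^{m_1\times m_2\times m_3}$. Then Algorithm 1 returns $\mathcal Z$, and no other element of $X$ has the same scans.*

*Proof.* Put $z=\mathcal Z_{v_1v_2v_3}$ and $\mathcal P=u_1\otimes u_2\otimes u_3$. Applying the matrices $D_i+t_iu_ie_{v_i}^{\mathsf T}$ to $\mathcal Z$ gives
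$$\mathcal K(t)=D\cdot\mathcal Z+\sum_it_i\mathcal K_i+\sum_{i<j}t_it_j\mathcal K_{ij}+t_1t_2t_3\,z\mathcal P\ \in C.$$
Let $f$ be any polynomial vanishing on $C$. The coefficient of $t_i$ in $f(\mathcal K(t))=0$ shows that $\mathcal K_i\in L$. Comparing the coefficients of $t_it_j$ in $f(\mathcal K(t))$ and $f(\psi(\theta+\sum t_i\theta_i))$ shows that $\mathcal K_{ij}-\psi''(\theta_i,\theta_j)\in L$. Thus the six systems are solvable.

Modulo $t_1^2,t_2^2,t_3^2$, we then have
$$\psi\Big(\theta+\sum_it_i\theta_i+\sum_{i<j}t_it_j\theta_{ij}\Big)=\mathcal K(t)+t_1t_2t_3(\Psi-z\mathcal P).$$
Applying each $f$ gives $\Psi-z\mathcal P\in L$, so $w(\Psi)=z$. The assumptions and the output depend only on the scans, which proves uniqueness. ∎

If $X$ is irreducible, $\psi$ is dominant and $C$ is not the whole space, these assumptions hold for generic $\mathcal Z$ and any exact fit.

### B. Generic recovery

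To reach the exact threshold, we study the lines in $\mathbb A$ with a rank-one direction. The next proof adapts the tangent-space argument behind Segre's theorem on non-birational projections [10].

**Lemma III.2.** *Let $W,W'\subseteq\mathbb A$ be closed, with $W$ irreducible and $\dim W'\le\dim W\le N-2$. For generic $(\mathcal T,u)\in W\times\prod_i\mathbb C^{a_i}$, there is no $t\ne0$ such that $\mathcal T+t\,u_1\otimes u_2\otimes u_3\in W'$.*

*Proof.* Write $k=\dim W$, $p(u)=u_1\otimes u_2\otimes u_3$ and $\sigma(\mathcal T,u,t)=\mathcal T+tp(u)$. Suppose that the claim fails. Then the set of triples with $\mathcal T\in W$, $t\ne0$ and $\sigma\in W'$ has a component $\Gamma$ whose projection to the pairs $(\mathcal T,u)$ is dominant.

At a generic point of $\Gamma$, this projection is a submersion, the tangent space $L$ of $W$ at $\mathcal T$ has dimension $k$, and the differential of $\sigma|_\Gamma$ has a range $L'$ of dimension at most $k$. Every $(\dot{\mathcal T},\dot u)$ with $\dot{\mathcal T}\in L$ lifts to a tangent vector of $\Gamma$. Therefore
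$$\dot{\mathcal T}+t\,dp_u(\dot u)\in L'+\mathbb C\,p(u).$$
Since $t\neq0$, we get $\dim(L+\operatorname{range}dp_u)\le k+1$.

Fix $\mathcal T$ such that this holds for generic $u$. The map $u\mapsto p(u)\bmod L$ has generic rank at most one. The closure of its image is an irreducible cone of dimension at most one, so it lies in a line through the origin. But rank-one tensors span $\mathbb A$, and $\dim\mathbb A/L\ge2$. This is a contradiction. ∎

**Proposition III.3.** *Let $X$ and $X'$ be models, with $X$ irreducible. Assume that either*

*i) $\kappa(X')\le\kappa(X)\le N-2$, or*

*ii) both are basis-free, $W(X)$ is the determinantal hypersurface, and $X'$ is unobstructed.*

*Then, for a generic pair $(\mathcal Z,D)$ with $\mathcal Z\in X$, no element of $X'\setminus\{\mathcal Z\}$ has the same scans as $\mathcal Z$.*

*Proof.* We first show that the constructible set
$$\mathfrak B=\{(\mathcal Z,A):\ \mathcal Z\in X,\ \ A\cdot\mathcal Z+t\mathcal E\in A\cdot X'\text{ for some }t\ne0\}$$
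is not dense.

• *Case i).* Suppose that it is dense. Then $(\mathcal Z,g^{-1}A)\in\mathfrak B$ for generic $(\mathcal Z,A,g)$, where $g_i\in\mathrm{GL}_{a_i}$. This means that $A\cdot\mathcal Z+t\,g\cdot\mathcal E\in A\cdot X'$ for some $t\neq0$.

Fix a generic $A$, and put $W=\overline{A\cdot X}$ and $W'=\overline{A\cdot X'}$. Then $\dim W'\le\dim W\le N-2$. The tensor $g\cdot\mathcal E$ is the outer product of the last columns of the $g_i$, which are generic vectors. This contradicts Lemma III.2.

• *Case ii).* We have $W(X')\subseteq W(X)\cup W''$ with $\dim W''\le N-2$. Let $q:\mathbb A\to\mathbb C^{N-1}$ forget the last entry. Then $q(W(X))$ is dense and $q(W'')$ is not. So for generic $\mathcal T\in W(X)$, the line $\mathcal T+\mathbb C\mathcal E$ misses $W''$.

On this line the determinant is $t$ times a cofactor, which is generically nonzero. The line therefore meets $W(X)$ only at $t=0$. Since $(\mathcal Z,A)\mapsto A\cdot\mathcal Z$ maps onto $W(X)$, the set $\mathfrak B$ is not dense.

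• *Conclusion.* Split $A_i$ into $D_i$ and a last row $x_i^{\mathsf T}$. For generic $(\mathcal Z,D)$, we have $(\mathcal Z,A)\notin\mathfrak B$ for generic $(x_1,x_2,x_3)$. If $\mathcal Z'\in X'$ has the same scans as $\mathcal Z$, then (2) forces $(\mathcal Z'-\mathcal Z)(x_1,x_2,x_3)=0$ for all these vectors. Hence $\mathcal Z'=\mathcal Z$. ∎

### C. Recovery of every image

The negative results use the following observation. Call an irreducible model $X$ *ambiguous for $D$* if there are an irreducible variety $\Gamma$ and dominant morphisms $\phi,\phi':\Gamma\to X$ that differ at every point and satisfy $\pi_D\circ\phi=\pi_D\circ\phi'$.

*A model that is ambiguous for almost all $D$ is not recoverable.* Indeed, suppose that a decoder recovers it. By Fubini's theorem, for some such $D$ the decoder is correct outside a null subset of $X$. The preimages of this subset under $\phi$ and $\phi'$ are null, since both maps are generically submersions. The decoder would thus be correct on two different images with the same scans, which is impossible.

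**Theorem III.4.**

*1) Every model with $\kappa(X)\le N-2$ is recoverable. This includes every model of dimension at most $N-2$.*

*2) Some model of dimension $N-1$ is not recoverable.*

*3) A single decoder recovers all models with $\kappa(X)\le N-2$ that are defined by polynomials with coefficients in $\overline{\mathbb Q}$.*

*Proof.* • *Proof of 2).* Let $X$ consist of the zero paddings of the tensors $\mathcal T\in\mathbb A$ with $\sum\mathcal T_{ijk}^2=1$. For generic $D$, the matrix formed by the first $a_i$ columns of $D_i$ has a kernel vector $u_i$ with $u_i^{\mathsf T}u_i\ne0$. The reflection along $u_1\otimes u_2\otimes u_3$ preserves $X$ and the scans, and moves a generic point. So $X$ is ambiguous for generic $D$.

• *Proof of 1).* Call $\mathcal Z\in X$ *good in $X$* if, for generic $D$, it is the only element of $X$ with its scans. Let $X^+$ be the closure of the set of points that are not good. Apply Proposition III.3 to a component of $X$ with largest $\kappa$, taking $X'=X$. The good points contain a nonempty open subset of $X$, so $X^+\subsetneq X$.

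The set $X^+$ inherits the hypothesis. By Noetherianity, iteration gives a finite chain
$$X=X_0\supsetneq X_1\supsetneq\dots\supsetneq X_\ell=\varnothing,\qquad X_{j+1}=X_j^+.\tag{3}$$
The decoder finds the largest $j$ such that $X_j$ contains a tensor with the given scans. It returns that tensor if it is unique, and returns $0$ in all other cases. Its graph is constructible, so it is Borel.

Any $\mathcal Z\in X$ lies in some $X_j\setminus X_{j+1}$, and is then good in $X_j$. For generic $D$, it is the only solution in $X_j$, and so $X_{j+1}$ contains no solution. The decoder returns $\mathcal Z$.

• *Proof of 3).* Enumerate the countably many irreducible models over $\overline{\mathbb Q}$ with $\kappa\le N-2$. Among those containing a solution, the decoder selects the first with least $\kappa$. It returns the solution in that model if it is unique, and $0$ in all other cases. This map is Borel.

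Let $\mathcal Z$ lie in a model as in the statement. Let $X$ be the smallest closed set over $\overline{\mathbb Q}$ containing $\mathcal Z$. It is irreducible and belongs to our list.

Take $X'$ in the list with $\kappa(X')\le\kappa(X)$. The exceptional pairs of Proposition III.3 form a non-dense constructible set defined over $\overline{\mathbb Q}$. They are therefore zeros of a polynomial $h$ over $\overline{\mathbb Q}$ that does not vanish on all pairs with image in $X$. As a polynomial in $D$, $h$ has a coefficient that does not vanish identically on $X$. By minimality of $X$, this coefficient is nonzero at $\mathcal Z$.

So for almost all $D$, the model $X'$ contains no solution other than $\mathcal Z$. This holds simultaneously for the countably many $X'$, and the decoder selects one of them. ∎

We can now state the classification.

**Theorem III.5.** *Let $X$ be a basis-free model, and fix any $D^0$ of full row rank. The following are equivalent.*

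*1) $X$ is recoverable.*

*2) In every irreducible basis-free model $X'\subseteq X$, a generic image is the only element of $X'$ with its scans under $D^0$.*

*3) $X$ is unobstructed.*

*If no $a_i$ is the product of the other two, these conditions hold if and only if $\dim W(X)\le N-2$.*

*Proof.* • *An obstruction rules out 1) and 2).* Let $W\subseteq W(X)$ be an obstruction. We claim that
$$\{(\mathcal T,t):\ \mathcal T\in W,\ t\ne0,\ \mathcal T+t\mathcal E\in W\}$$
has a component $\Gamma_0$ on which both $\mathcal T$ and $\mathcal T+t\mathcal E$ are dominant maps to $W$. This is clear if $W=\mathbb A$.

Otherwise $W=\{f=0\}$ with $f$ irreducible. By Lemma A.1 in the Appendix, $f$ has degree at least two in the last entry. Its leading coefficient and discriminant in that entry are nonzero polynomials in the other entries, so $f$ divides neither. Hence, for generic $\mathcal T\in W$, the line $\mathcal T+\mathbb C\mathcal E$ contains a second point of $W$.

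Choose a component $\Gamma_0$ on which $\mathcal T$ is dominant. With $q$ forgetting the last entry, the map $q(\mathcal T+t\mathcal E)=q(\mathcal T)$ is dominant onto $\mathbb C^{N-1}$. Since $\dim W=N-1$, the claim follows.

Let $X'\subseteq X$ be the closure of the set of all $U\cdot\mathcal T$ with $\mathcal T\in W$. It is irreducible and basis-free. For $D$ of full row rank, let $\Omega$ be the set of triples $U$ of full column rank with $D_iU_i=[\,I\ \ 0\,]$. This is a nonempty open subset of an affine space. A generic $U$ can be moved into $\Omega$ by right multiplication with an invertible triple. As $W$ is basis-free, the map $\Omega\times W\to X'$ is dominant.

Now consider the maps $U\cdot\mathcal T$ and $U\cdot(\mathcal T+t\mathcal E)$ on $\Omega\times\Gamma_0$. Both are dominant onto $X'$, and their difference is a nonzero element of $\ker\pi_D$. Thus $X'$ is ambiguous for every $D$ of full row rank, which contradicts both 1) and 2).

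• *3) implies 2).* The model $X'$ is unobstructed, and its window is irreducible. So either $\kappa(X')\le N-2$, or its window is the determinantal hypersurface. Proposition III.3, with both models equal to $X'$, gives generic uniqueness for some $D$ of full row rank. By (1), it transfers to $D^0$.

• *3) implies 1).* We repeat the construction of (3). A component with largest $\kappa$ satisfies i) or ii) of Proposition III.3 with $X'=X$, so $X^+\subsetneq X$. By (1), the set $X^+$ is basis-free, and as a subset of $X$ it is unobstructed. The rest of the proof is unchanged.

The last assertion holds because the components of $W(X)$ are basis-free. ∎

Theorem III.5 also has a reading for a fixed scanner. By (1), the decoder built from (3) recovers $g\cdot\mathcal G$ from its scans under $D^0$, for *every* $\mathcal G\in X$ and generic $g$. In contrast with [1, Theorem III.2], only the factors need to be generic, and the core may have any structure within the model.

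## IV. EXAMPLES

### A. Tucker, CP and other decompositions

**Corollary IV.1.**

*1) Assume that no $a_i$ exceeds the product of the other two. The tensors of multilinear ranks at most $(R_1,R_2,R_3)$ form a recoverable model if and only if $R_i\le m_i$ for some $i$.*

*2) Let $m_1=m_2=m_3=m\ge3$. The closure of the tensors of CP rank at most $R$ is recoverable if and only if*
$$R(3m+1)\le(m+1)^3-2 .$$

*Proof.* • *Proof of 1).* If all $R_i>m_i$, the window is $\mathbb A$. If $R_i\le m_i$, it lies in the irreducible variety $\{\operatorname{rank}\mathcal T^{(i)}\le m_i\}$, which has codimension $N/a_i-a_i+1\ge1$. When this codimension is one, the variety is the determinantal hypersurface.

• *Proof of 2).* The window is the same model in size $a=m+1$. For $a\ge4$, Lickteig [11] proved that its dimension is $\min\{R(3a-2),a^3\}$. ∎

By part 1) and Theorem III.5, the additional inequalities (16) of [1] can be dropped in these formats.

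Part 2) shows that about $\sqrt{3R}$ slices are necessary and sufficient at any resolution. It requires neither generic factors nor a unique decomposition. Hypersurface obstructions do occur here: for $m=6$ and $R=18$, the window has dimension $342=7^3-1$.

Other decompositions only require a parameter count in size $a=m+1$. Tensor rings with bond dimension $\rho$ are recoverable if $3a\rho^2\le a^3-2$. Sums of $s$ block terms of ranks $(L,L,L)$, with $L\le m$, are recoverable if $s(L^3+3L(a-L))\le a^3-2$.

### B. Low rank along all three axes

From now on, $n_i=n$ and $m_i=m$. The largest models allowed in [1] have low rank along one chosen axis. To avoid this choice, consider
$$S_r=\{\mathcal Z_1+\mathcal Z_2+\mathcal Z_3:\ \operatorname{rank}\mathcal Z_i^{(i)}\le r\}.$$
This is the latent model of [12], also known as a slice decomposition [13]. A tensor lies in $S_r$ exactly when its trilinear form vanishes on $P_1\times P_2\times P_3$ for some subspaces $P_i$ of codimension $r$. As Grassmannians are projective, $S_r$ is closed. It is also irreducible and basis-free, of dimension at least $n^3-(n-r)^3$.

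**Corollary IV.2.** *For $1\le r\le m$, the model $S_r$ is recoverable if and only if $(m+1-r)^2>3r$.*

*Proof.* The window is the same model in size $m+1$. Put $p=m+1-r$ and $\epsilon=3pr-p^3$. For a triple $P$ of $p$-dimensional subspaces, let $L_P\subseteq\mathbb A$ be the space of tensors vanishing on $P$. The variety $\mathfrak I=\{(\mathcal T,P):\mathcal T\in L_P\}$ is irreducible of dimension $N+\epsilon$, and it projects onto the window.

If $p^2>3r$, then $p\ge2$ and $\epsilon\le-2$, so Theorem III.5 applies.

Suppose that $p^2\le3r$. We count as Debarre and Manivel do for linear spaces on complete intersections [14]. Fix $P$. The triples $P'$ with $\dim(P_i\cap P_i')=x_i$ form a family of dimension at most $\sum_i(p-x_i)(r+x_i)$. Each imposes $p^3-x_1x_2x_3$ independent conditions on $L_P$. The corresponding pairs $(\mathcal T,P')\in\mathfrak I$ with $\mathcal T\in L_P$ thus form a set of dimension at most
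$$\dim L_P+\epsilon+x_1x_2x_3-\sum_ix_i(r-p+x_i).\tag{4}$$

For integers $1\le x\le p$, we have
$$3(r-p+x)-x^2\ge(p-x)(p+x-3)\ge0 .$$
Together with $3x_1x_2x_3\le\sum x_i^3$, this bounds (4) by $\dim L_P+\epsilon$. So a generic $\mathcal T\in L_P$ has a nonempty fibre in $\mathfrak I$ of dimension at most $\epsilon$. By the fibre dimension theorem, the window has dimension $N$, and $S_r$ is obstructed. ∎

An obstructed model may still have identifiable generic images. The next result shows that condition 2) of Theorem III.5 must range over all submodels.

**Proposition IV.3.** *Let $m\ge2$, $n\ge3m$, and let $D$ have full row rank. A generic image in $S_{m-1}$ is the only element of $S_{m-1}$ with its scans.*

*Proof.* Put $r=m-1$, and let $U_i\in\mathbb C^{n\times r}$ be a basis for the mode-$i$ fibres of $\mathcal Z_i$. By (1), we may take $D_i=[\,I\ \ 0\,]$. A change of basis preserving $\ker D_i$ then brings a generic $U_i$ to $[e_1\cdots e_r]$. So we may assume that $\mathcal Z_{ijk}=0$ when $\min(i,j,k)\ge m$, and that the other entries are generic. The scans reveal the entries with $\min(i,j,k)\le m$.

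The slice $F=\mathcal Z_{m,:,:}$ has rank $2r$. Let $M$ be the variety of $n\times n$ matrices of rank at most $2r$. The cone $\overline{M+\mathbb CF}$ has codimension at least $(n-2r)^2-1\ge r$. The first $r$ slices are generic and independent of $F$, so their span meets this cone only at $0$. Hence, for $x$ supported on the first $m$ coordinates, $\mathcal Z(x,\cdot,\cdot)\in M$ implies $x\in\mathbb Ce_m$.

Let $\mathcal Z'\in S_r$ have the same scans, with factors $U_i'$ of rank $r$. Some nonzero $x$ supported on the first $m$ coordinates satisfies $x^{\mathsf T}U_1'=0$. Then
$$\mathcal Z(x,\cdot,\cdot)=\mathcal Z'(x,\cdot,\cdot)=U_2'B+B'U_3'^{\mathsf T}$$
for some matrices $B,B'$. This matrix lies in $M$, so it is a nonzero multiple of $F$ and has rank exactly $2r$. The range of $U_2'$ therefore lies in the span of the mode-2 fibres of $\mathcal Z_{m,:,:}$. By symmetry, the same holds for $\mathcal Z_{:,:,m}$.

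Modulo the range of $U_2$, these two spans are generated by the vectors $(\mathcal Z_{mjk})_{j\ge m}$ for $k\le r$, and $(\mathcal Z_{ijm})_{j\ge m}$ for $i\le r$. These are $2r$ generic vectors in dimension $n-r\ge2r$, so they are independent. Thus $U_2'$ and $U_2$ have the same range, and likewise in the other modes.

It follows that $\mathcal Z'_{ijk}=0$ when $\min(i,j,k)\ge m$. All other entries are observed, so $\mathcal Z'=\mathcal Z$. ∎

Table I compares these models in the main format of [1], where $n=224$ and $m=56$. The scans contain $224^3-168^3=6{,}497{,}792$ independent measurements.

| Model | Dimension | Ratio to measurements | Guarantee |
|---|---|---|---|
| Tucker, ranks $(224,224,56)$ | $2{,}819{,}264$ | $43\%$ | every image, almost all $D$ |
| $S_{45}$ | $\ge5{,}504{,}085$ | $>84\%$ | every image, almost all $D$ |
| $S_{55}$ | $\ge6{,}412{,}615$ | $>98\%$ | generic image, any full-rank $D$ |

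TABLE I. Sizes of the models and their guarantees.

## V. CONCLUSION

In this paper, we classified the basis-free complex algebraic models that are recoverable from three noiseless orthogonal scans. The only obstructions are the Tucker model of [1] with all ranks one above the slice counts, and its submodels with cores on a non-determinantal irreducible invariant hypersurface. With equal slice counts, recoverability reduces to one dimension count, independent of the target resolution.

Our decoders also recover real images for almost all real matrices, since the exceptional matrices lie in countably many proper algebraic sets. Whether every hypersurface obstruction persists over $\mathbb R$ is left open, because the second solution may be non-real. We also make no claim about noise, or about the running time of the decoders in Section III-C. An efficient version of the decoder that does not know the model would be of particular interest.

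## APPENDIX

**Lemma A.1.** *Let $f$ be an irreducible polynomial on $\mathbb A$ whose zero set is basis-free. If $f$ has degree at most one in the last entry, then $f$ is a scalar multiple of the determinant of a square unfolding.*

*Proof.* Since its zero set is invariant, $f$ transforms by a character:
$$f(g\cdot\mathcal T)=\prod_i(\det g_i)^{b_i}f(\mathcal T).\tag{5}$$
Taking scalar $g_i$ shows that $f$ is homogeneous of degree $d=a_ib_i$ for each $i$. In particular, the $b_i$ are positive integers.

*Step 1: an identity for the degree.* The nonzero rank-one tensors form one orbit, so the second derivative of $f$ vanishes along every direction $u_1\otimes u_2\otimes u_3$. Extracting coefficients in $u_1,u_2,u_3$ gives
$$\big(\partial_{ijk}\partial_{i'j'k'}+\partial_{i'jk}\partial_{ij'k'}+\partial_{ij'k}\partial_{i'jk'}+\partial_{ijk'}\partial_{i'j'k}\big)f=0 .$$
Multiply by $\mathcal T_{ijk}\mathcal T_{i'j'k'}$ and sum over all indices. By Euler's identity, the first term contributes $d(d-1)f$.

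For the second term, put $E_{ii'}=\sum_{j,k}\mathcal T_{ijk}\partial_{i'jk}$. Differentiating (5) gives $E_{ii}f=b_1f$, and $E_{ii'}f=0$ for $i\neq i'$. By the product rule, the contribution is
$$\sum_{i,i'}E_{ii'}E_{i'i}f-a_1d\,f=d(b_1-a_1)f.$$
The last two terms are analogous. Hence $d-1+\sum_i(b_i-a_i)=0$, that is,
$$d\Big(\frac1{b_1}+\frac1{b_2}+\frac1{b_3}-1\Big)=b_1+b_2+b_3-1 .\tag{6}$$

*Step 2: the bound $d\le b_1b_2b_3$.* This bound is known; see [15] for cubic formats. We include the argument.

By the first fundamental theorem for the special linear group, $f$ is a linear combination of contractions of $d$ copies of $\mathcal T$. In mode $i$, such a contraction splits the copies into $b_i$ blocks of size $a_i$ and applies the alternating symbol to each block.

If two copies share a block in all three modes, exchanging them multiplies the contraction by $(-1)^3$, so the contraction is zero. In a nonzero contraction, each copy is therefore determined by its three blocks. This proves the bound.

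*Step 3: conclusion.* The right-hand side of (6) is positive, and hence so is the bracket. Step 2 gives
$$b_1b_2+b_1b_3+b_2b_3-b_1b_2b_3\ge b_1+b_2+b_3-1,$$
which is $(b_1-1)(b_2-1)(b_3-1)\le0$.

We may thus assume that $b_3=1$. Then (6) gives $d=b_1b_2$, so $a_1=b_2$, $a_2=b_1$ and $a_3=a_1a_2$. The third unfolding is square, and (5) with $b_3=1$ shows that $f$ is a scalar multiple of its determinant. ∎
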